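# Weighted importance sampling with one on-policy sample per feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted importance sampling is valued because large importance-sampling ratios cannot make its variance explode. Its extension to linear function approximation, WIS-LS (Mahmood, van Hasselt & Sutton 2014), is biased, and at any given sample size it can have arbitrarily large variance even when no ratio exceeds 2. We ask how many of the $n$ samples must come from the target distribution to remove both defects without changing the estimator. The answer is $m$, the number of features. If the target values are linear in the features and these $m$ samples are chosen by volume sampling, then WIS-LS is exactly unbiased, and for bounded ratios it is exactly minimax at every $n\ge m$. Our main result needs no condition on the ratios $\rho$. For every set of features, the variance bound of on-policy least squares is inflated by at most a constant times the target expectation of $\min(\rho,n-m+1)$. This order is optimal for every distribution of the ratios. We also obtain an unbiased WIS-LSTD($\lambda$), with a finite-sample variance bound, for finite-horizon tasks.

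## 1 The bias and variance of weighted importance sampling

Suppose that $Y_1,\dots,Y_n$ are drawn independently from a distribution $l$, and that their mean under another distribution $g$ is wanted. With $\rho_k$ the likelihood ratio of the $k$th sample, the *weighted importance sampling* (WIS) estimate is

$$\hat v\doteq\frac{\sum_k\rho_kY_k}{\sum_k\rho_k}.$$

It is biased, but it comes with two guarantees that hold for every $n$. If $|Y_k|\le1$, its variance is at most 1 whatever the ratios are, and its mean squared error is at most $4\,\mathbb E_l[\rho^2]/n$ (Agapiou et al. 2017).

Mahmood, van Hasselt and Sutton (2014) observed that $\hat v$ minimizes a sum of importance-weighted squared errors. This led them to WIS-LS, which fits $m$ features, and to the reinforcement learning algorithm WIS-LSTD($\lambda$). They proved that WIS-LS is biased and consistent, as WIS is. The two guarantees, however, do not hold uniformly over the features. A large ratio may fall on a sample whose features carry little information, and the fit then extrapolates from that sample (see Section 5). The usual analyses of weighted least squares deal with this by assuming bounded weights, and enough samples for the weighted feature matrix to concentrate.

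A learner that mostly follows a behavior policy can often afford a few trials of the target policy. How many such trials does WIS-LS need in order to be as dependable as WIS, and where should they be spent?

## 2 Anchored sampling for linear function approximation

In this section we describe a way of collecting data under which WIS-LS becomes a conditional expectation.

We condition on the inputs, so the feature vectors $\phi_1,\dots,\phi_n\in\mathbb R^m$ are fixed. For $C\subseteq\{1,\dots,n\}$, let $\Phi_C$ have rows $\phi_k^\top$, $k\in C$, and let $\Sigma_C\doteq\Phi_C^\top\Phi_C$. We assume that $\Sigma\doteq\sum_k\phi_k\phi_k^\top$ is invertible, and write

$$N\doteq n-m+1.$$

The features are in *general position* if any $m$ of the vectors are linearly independent.

Input $k$ has a behavior distribution $l_k$ and a target distribution $g_k$ over outcomes, and $g_k$ has density $\rho_k$ with respect to $l_k$. An outcome, such as a trajectory, reveals $\rho_k$ and an output $Y_k$ with finite variance under $g_k$. Let $v_k\doteq\mathbb E_g[Y_k]$ and $\varepsilon_k\doteq Y_k-v_k$. The noise $\varepsilon_k$ may depend on $\rho_k$ in any way. The problem is *realizable* if $v_k=\theta_*^\top\phi_k$ for some $\theta_*$.

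For weights $w\ge0$, let $A(w)\doteq\sum_kw_k\phi_k\phi_k^\top$. The WIS-LS estimator is

$$\hat\theta\doteq A(\rho)^{-1}\sum_k\rho_kY_k\phi_k.$$

A *design* draws a set $B$ of inputs before any outcome is seen. The outcomes are then drawn independently, from $g_k$ if $k\in B$ and from $l_k$ otherwise. WIS-LS is not told $B$, and it weights every sample by its ratio as usual. *Anchored sampling* is the design that draws a set of $m$ inputs, the *anchors*, with probability

$$p_B\doteq\frac{\det(\Phi_B)^2}{\det\Sigma}.$$

This distribution is known as volume sampling, and a draw takes $O(nm^2)$ time (Hough et al. 2006).

The reason for this choice lies in two classical consequences of the Cauchy–Binet formula (see Ben-Tal & Teboulle 1990). With $w^B\doteq\prod_{k\in B}w_k$, and sums taken over sets with $p_B>0$,

$$D(w)\doteq\frac{\det A(w)}{\det\Sigma}=\sum_Bp_Bw^B,\qquad D(w)\,A(w)^{-1}\sum_kw_ky_k\phi_k=\sum_Bp_Bw^B\,\Phi_B^{-1}y_B.\tag{1}$$

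Thus WIS-LS averages the exact fits through $m$ samples, with weights proportional to $p_B\rho^B$. Under anchored sampling, these weights are the posterior probabilities that $B$ was the set of anchors.

For one constant feature, anchored sampling is the survey design of Lahiri (1951) and Midzuno (1952). Its unbiasedness also underlies the bias-reduction method of Cardoso et al. (2022). The closest work with features is that of Dereziński, Warmuth and Hsu (2022), who remove the bias caused by random inputs by adding $m$ volume-sampled inputs. Our Theorem 1 adapts their determinant argument. Their weights are chosen by the learner as a function of the input, and their near-optimal error bound requires on the order of $m\log m$ samples (see also Nouy & Michel 2023). Here the weights are imposed, are correlated with the noise, and may have infinite variance.

## 3 Analysis of WIS-LS under anchored sampling

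Theorems 1 and 2 show that anchored sampling removes the bias and is essentially the only design that does. Theorems 3 and 4 find the exact worst-case error for bounded ratios, and show that no estimator can manage with fewer anchors. Theorems 5 and 6 give matching upper and lower bounds for arbitrary ratios.

**Theorem 1.** *Under anchored sampling, $A(\rho)$ is almost surely invertible and $\hat\theta=\mathbb E[\Phi_B^{-1}Y_B\mid\text{outcomes}]$. Hence $\mathbb E[\hat\theta]=\Sigma^{-1}\sum_kv_k\phi_k$, which is $\theta_*$ in a realizable problem.*

**Theorem 2.** *Suppose that a design makes WIS-LS unbiased in every realizable problem with positive ratios. Then it selects each input with $\phi_k\ne0$ with probability $\phi_k^\top\Sigma^{-1}\phi_k$, and these probabilities sum to $m$. If $n>m$ and the features are in general position, then the design is anchored sampling.*

For $W\in[1,\infty]$, let $S$ contain each input independently with probability $1/W$, independently of $B$. Define

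$$R_W\doteq\mathbb E\big[\Sigma_{B\cup S}^{-1}\big],\qquad\kappa(W)\doteq\sum_{j=0}^{N-1}\Big(1-\frac1W\Big)^j\le\min(W,N).$$

Let $\mathcal P(W,\sigma^2)$ be the class of realizable problems with $\rho_k\le W$ and $\mathbb E_g[\varepsilon_k^2]\le\sigma^2$ for all $k$.

**Theorem 3.** *Under anchored sampling, every problem in $\mathcal P(W,\sigma^2)$ satisfies*

$$\operatorname{Cov}(\hat\theta)\preceq\sigma^2R_W\preceq\sigma^2\kappa(W)\,\Sigma^{-1}.$$

*The second inequality is an equality for features in general position.*

**Theorem 4.** *Let $1<W<\infty$, $\sigma>0$ and $a\in\mathbb R^m$. Under anchored sampling, every estimator of $a^\top\theta_*$, even one that is told $B$, has worst-case mean squared error at least $\sigma^2a^\top R_Wa$ over $\mathcal P(W,\sigma^2)$. Thus WIS-LS is exactly minimax. Under a design that selects fewer than $m$ inputs with positive probability, there is an $a$ for which every estimator has infinite worst-case error.*

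For arbitrary ratios, let $r_k\doteq\min(\rho_k,N)$ and $d_k\doteq\mathbb E_g[r_k]$.

**Theorem 5.** *Under anchored sampling, every realizable problem satisfies*

$$\operatorname{Cov}(\hat\theta)\preceq18\,\beta\,\Sigma^{-1},\qquad\text{where }\ \beta\doteq\max_k\mathbb E_g\big[(r_k+d_k)\,\varepsilon_k^2\big].$$

*In particular, if $\mathbb E_g[\varepsilon_k^2\mid\rho_k]\le\sigma^2$ and $d_k\le d$ for all $k$, then $\operatorname{Cov}(\hat\theta)\preceq36\,\sigma^2d\,\Sigma^{-1}$.*

**Theorem 6.** *Fix $n\ge m$ and any distribution for the ratios, and let $d=\mathbb E_g[\min(\rho,N)]$. There are features, a vector $a\neq0$, and a realizable problem with $\mathcal N(0,\sigma^2)$ noise independent of the ratios, for which the following holds under anchored sampling. Any estimator of $a^\top\theta_*$ that is unbiased in all realizable problems with this ratio distribution has variance at least $\frac12\sigma^2d\,a^\top\Sigma^{-1}a$.*

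The proofs are in the Appendix.

Theorem 5 is the main result. Because $d_k\le N$ and $d_k\le\mathbb E_l[\rho_k^2]$, it extends both guarantees of WIS to every set of features. Its constant does not depend on $m$, and it requires no minimum sample size and no bound on the weights or leverages. The proof does not use concentration of $A(\rho)$, which can fail completely under these assumptions. Instead we make the weights noisier, in a way that can only increase the variance and that permits an integration by parts. The covariances between samples are then controlled by the squared entries of a projection matrix.

## 4 WIS-LSTD($\lambda$) with anchors

We now turn to sequential problems. Consider an episodic task with finitely many states, bounded rewards and $L$ stages. Each transition leads to the next stage or to a terminal state, at which $\gamma=0$. Every stage has its own $m$ features and its own parameter vector. The behavior policy $b$ gives positive probability to every action of the target policy $\pi$.

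For each stage $h$ we fix $n$ start states with an invertible feature matrix $\Sigma_h$. Each start state has its own trajectory, which contributes the loss term of its first state only. The original algorithm instead takes its terms from overlapping pieces of one trajectory.

Along a trajectory, let $G_i$ be the sum of the first $i$ rewards and $\rho_0^i$ the product of the first $i$ ratios. Let $\gamma_i$ and $\lambda_i$ be the discounting and bootstrapping parameters at the $i$th state $S_i$, and put

$$\alpha_i\doteq(1-\gamma_i)\prod_{j=1}^{i-1}\gamma_j\lambda_j,\qquad\alpha_i'\doteq\gamma_i(1-\lambda_i)\prod_{j=1}^{i-1}\gamma_j\lambda_j.$$

When bootstrapping uses a value estimate $\hat v$, the loss of Mahmood et al. (2014) is

$$\sum_i\rho_0^i\Big[\alpha_i\big(G_i-\theta^\top\phi_0\big)^2+\alpha_i'\big(G_i+\hat v(S_i)-\theta^\top\phi_0\big)^2\Big]=\varrho\,(Y-\theta^\top\phi_0)^2+\text{const}.$$

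Here $\varrho\doteq\sum_i\rho_0^i(\alpha_i+\alpha_i')$ is the total weight, and $Y$ is the weighted average of the targets. Since $Y$ involves only later stages, WIS-LSTD($\lambda$) is a backward sequence of WIS-LS fits.

It remains to find the distribution that has density $\varrho$. A *probe* starts by following $\pi$. On reaching $S_i$ it signals termination with probability $1-\gamma_i$, signals bootstrapping with probability $\gamma_i(1-\lambda_i)$, and otherwise carries on. After its first signal it follows $b$. The two signals at time $i$ contribute densities $\rho_0^i\alpha_i$ and $\rho_0^i\alpha_i'$, so a probe's trajectory has density $\varrho$ with respect to that of $b$.

For a function $f$ on states, let $U(f)$ be $G_i$ after a termination signal at time $i$, and $G_i+f(S_i)$ after a bootstrapping signal. Let $Tf(s)$ be the mean of $U(f)$ for a probe started at $s$. The Bellman equation gives $Tv_\pi=v_\pi$, and Bayes' rule gives, for a probe,

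$$Y=\mathbb E[U(\hat v)\mid\text{trajectory}].\tag{2}$$

At each stage, independently, we volume-sample $m$ start states and run probes from them. From the others we run $b$. Let $\hat v$ be the resulting WIS-LSTD($\lambda$) estimate.

**Theorem 7.** *If $v_\pi$ is linear in the features at each stage, then $\mathbb E[\hat v(s)]=v_\pi(s)$ for every state $s$ and every choice of $\lambda$.*

**Theorem 8.** *Suppose also that $Tf$ is linear at each stage whenever $f$ is. Let $\varrho\le W$, where $W=\infty$ is allowed. Suppose that $\operatorname{Var}U(v_\pi)\le\sigma^2$ from every start state, and that $\phi(s)^\top\Sigma_h^{-1}\phi(s)\le\ell$ for every stage $h$ and state $s$ in it. Then*

$$\operatorname{Var}\hat v(s)\le\sigma^2\big[(1+\kappa(W)\,\ell)^L-1\big]\quad\text{for all }s.$$

Both theorems are proved in the Appendix. For $\lambda=0$, the number $W$ need only bound the one-step ratios. With well-spread start states $\ell$ is of order $m/n$, and the variance is then of order $\sigma^2LWm/n$ as soon as $n\ge LWm$.

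Duan and Wang (2020) and Amortila et al. (2026) also give finite-sample bounds for least-squares policy evaluation. Those bounds apply to logged data, use state–action features in place of ratios, and hold with high probability. Ours require control over data collection, use only state features, and hold in mean square at every sample size.

## 5 Examples

We give three examples that can be worked out without simulation.

The first shows what goes wrong without anchors. Take one feature, with $\phi_1=\delta\in(0,1)$ and $\phi_2=\dots=\phi_n=1$. Under $l$, let each ratio be $\delta^2$ or $2-\delta^2$ with equal probability, and let the outputs be independent fair signs. With probability $2^{-n}$ only the first ratio is large. The coefficient of $Y_1$ in $\hat\theta$ is then

$$\frac{\delta\rho_1}{\delta^2\rho_1+(n-1)\delta^2}\ge\frac1{n\delta}.$$

So $\operatorname{Var}\hat\theta\ge2^{-n}(n\delta)^{-2}$, which is unbounded as $\delta\to0$. One uniformly chosen on-policy sample does not help, because the same event still has probability at least $2^{-n}/n$. With one volume-sampled anchor, Theorem 3 gives $\operatorname{Var}\hat\theta\le2/(n-1)$ for every $\delta$.

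The second example has heavy tails. Suppose that $|\varepsilon_k|\le1$ and $\mathbb E_l[\rho_k^q]\le K$ for some $q\in(1,2]$. Ordinary importance sampling may then have infinite variance. Since $\min(\rho,N)\le\rho^{q-1}N^{2-q}$, Theorem 5 gives $\operatorname{Cov}(\hat\theta)\preceq36KN^{2-q}\Sigma^{-1}$ in any realizable problem. This is of order $n^{1-q}$ when $\Sigma$ grows linearly in $n$.

The third example has a long horizon. The target policy is deterministic, and the behavior policy chooses uniformly between two actions for $H$ steps, so $\rho_k\in\{0,2^H\}$. Take a realizable problem with noise variance $\sigma^2$, features in general position, and $N=100$. Both inequalities of Theorem 3 are then equalities. As multiples of $\sigma^2\Sigma^{-1}$, the covariances are:

| $H$ | 1 | 6 | 10 | 20 |
|---|---|---|---|---|
| OIS-LS on behavior data, at least | 2 | 64 | 1024 | 1048576 |
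| WIS-LS with anchors | 2.0 | 50.7 | 95.3 | 100.0 |

Here OIS-LS is the unweighted regression of $\rho_kY_k$ on $\phi_k$. Without anchors, WIS-LS is undefined with positive probability.

## 6 Conclusion

One on-policy sample per feature is enough to give WIS-LS the finite-sample guarantees of WIS, and to remove its bias as well. The unchanged estimator is then exactly minimax for bounded ratios. For arbitrary ratios, its worst-case variance is determined up to a constant by the single number $\mathbb E_g[\min(\rho,N)]$. Our variance bounds assume realizability, and our results for WIS-LSTD($\lambda$) assume stagewise features and separate trajectories. We do not know whether similar bounds hold when the loss terms share one trajectory.

## Appendix

Throughout, fix $a\in\mathbb R^m$ and write

$$u_k(w)\doteq a^\top A(w)^{-1}\phi_k,\qquad c_k(w)\doteq w_ku_k(w),$$

both taken to be zero when $D(w)=0$. We use three facts.

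- By (1), $c_k$ is a convex combination of finitely many constants, so it is bounded.
- The polynomials in (1) and the adjugate $\operatorname{adj}A(w)$ are *multi-affine*, that is, affine in each $w_k$ separately.
- Where $D>0$, the product $Du_k=a^\top\operatorname{adj}(A)\phi_k/\det\Sigma$ does not depend on $w_k$, by the Sherman–Morrison formula.

### A.1 Proof of Theorem 1

With respect to $\prod_kl_k$, the joint density of $B$ and the outcomes is $p_B\rho^B$. By (1), the outcomes have density $D(\rho)$, which is therefore almost surely positive. The conditional probability of $B$ is $p_B\rho^B/D(\rho)$, so the second identity in (1) expresses $\hat\theta$ as the stated conditional expectation. Its mean is $\sum_Bp_B\Phi_B^{-1}v_B$, which equals $\Sigma^{-1}\sum_kv_k\phi_k$ by (1) with $w=\mathbf 1$. ∎

### A.2 Proof of Theorem 2

Under a design $\mu$, the outcomes have density $Q(\rho)\doteq\sum_C\mu(C)\rho^C$. We consider ratio distributions that are positive, finitely supported, and have mean one. Any finite set of positive numbers lies in the support of such a distribution.

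Fix $k$ with $\phi_k\ne0$, take $a=\phi_k$, and put $F\doteq Qu_k$. Let $Y_j=0$ for $j\neq k$, and let $Y_k$ be any function of $\rho_k$ with mean zero under $g_k$. Unbiasedness says that $\mathbb E_{g_k}\big[Y_k\,\mathbb E_{-k}F(\rho)\big]=0$, where $\mathbb E_{-k}$ averages the other ratios under $l$. Consequently,

$$\mathbb E_{-k}F(\rho)\ \text{ is constant in }\rho_k>0.\tag{3}$$

Let $h=\phi_k^\top\Sigma^{-1}\phi_k$, and let $q$ be the probability that $k$ is selected. When the other ratios are identically one,

$$F=\frac{h\,(1-q+q\rho_k)}{1-h+h\rho_k},$$

so (3) forces $q=h$. The numbers $h$ sum to $\operatorname{tr}I=m$.

Now assume general position and $n>m$. Then $D$ is irreducible. Indeed, two nonconstant factors of a homogeneous multi-affine polynomial are homogeneous and use disjoint sets of variables, $J$ and $J^c$. Every $m$-set would then meet $J$ in the same number of elements, and exchanging one element shows that this is impossible.

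A second difference $\delta_x-2\delta_{x+t}+\delta_{x+2t}$ of point masses has zero mass and zero mean. It is therefore a multiple of the difference of two allowed distributions. Using such differences in (3) for every $j\ne k$, and letting $t\to0$, gives

$$\Big(\prod_{j\ne k}\partial_j^2\Big)\partial_kF\equiv0.\tag{4}$$

Write $F=Q\cdot(Du_k)/D$. The polynomial $Du_k$ is nonzero and omits $\rho_k$, so $D$ does not divide it. Likewise $D$ divides no $\partial_jD$. If $D$ did not divide $Q$, then $F$ would have a pole along $D=0$. The formula

$$\partial_j\frac{P}{D^i}=\frac{D\,\partial_jP-iP\,\partial_jD}{D^{i+1}}$$

shows that each derivative would raise the order of this pole, contradicting (4).

So $D$ divides $Q$. Both are multi-affine, $D$ involves every variable, and both equal 1 at $\mathbf 1$. Hence $Q=D$, and $\mu$ is volume sampling. ∎

### A.3 Proof of Theorem 3

For random weights $w$, with the outcomes drawn from $\prod_k l_k$, define

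$$V(w,\varepsilon)\doteq\mathbb E\Big[D(w)\Big(\sum_kc_k(w)\,\varepsilon_k\Big)^2\Big].$$

By A.1, in a realizable problem $V(\rho,\varepsilon)$ is the variance of $a^\top\hat\theta$ under anchored sampling. The following operation on the weights is the rejection control of Liu, Chen and Wong (1998), with a random threshold.

**Lemma 1.** *Let $Z_1,\dots,Z_n\ge0$ be independent of each other and of the outcomes, and let $\rho_k^+\doteq\max(\rho_k,Z_k)$. Independently for each $k$, set $w_k=\rho_k^+$ with probability $\rho_k/\rho_k^+$, and $w_k=0$ otherwise. Then $V(\rho,\varepsilon)\le V(w,\varepsilon)$. Moreover, for any function $f$ of the $k$th outcome and $Z_k$,*

$$\mathbb E[w_kf\,F(w_k)]=\mathbb E_g[f\,F(\rho_k^+)].\tag{5}$$

*Proof.* Equation (5) is immediate from the definition. Let $M(w)\doteq\sum_Bp_Bw^Ba^\top\Phi_B^{-1}\varepsilon_B$. Then $M$ vanishes where $D$ does, and $V=\mathbb E[M^2/D]$ with $0/0=0$. Given the outcomes, the $w_k$ are independent with means $\rho_k$. Multi-affinity and the Cauchy–Schwarz inequality give

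$$M(\rho)^2=\mathbb E[M(w)\mid\text{outcomes}]^2\le D(\rho)\;\mathbb E\big[M(w)^2/D(w)\mid\text{outcomes}\big].$$

Divide by $D(\rho)$ where it is positive, and take expectations. ∎

For finite $W$, take $Z_k=W$. Then $w=W\mathbf 1_S$, where $S$ has the distribution defined in Section 3. Given $S$, the outcomes in $S$ are independent with distributions $g_k$. Also,

$$D(W\mathbf 1_S)=W^m\sum_{B\subseteq S}p_B$$

is the density of the law of $C\doteq B\cup S$ with respect to the law of $S$. Lemma 1 therefore gives

$$\operatorname{Var}(a^\top\hat\theta)\le\sum_kx_k\,\mathbb E_g[\varepsilon_k^2],\qquad x_k\doteq\mathbb E\big[\mathbf 1\{k\in C\}(a^\top\Sigma_C^{-1}\phi_k)^2\big].\tag{6}$$

For $W=\infty$ we have $C=B$, and (6) follows from Theorem 1 and Jensen's inequality. Since $\sum_kx_k=a^\top R_Wa$, the first inequality of the theorem follows.

For the second, the Cauchy–Binet formula gives $\operatorname{adj}\Sigma_S=\sum_I\operatorname{adj}\Sigma_I$, summed over the $(m-1)$-subsets of $S$. Each term is positive semidefinite. Hence, for finite $W$,

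$$R_W=\frac{W^m}{\det\Sigma}\sum_{|I|=m-1}\Pr(I\subseteq S,\ \det\Sigma_S>0)\,\operatorname{adj}\Sigma_I.$$

The event requires $S$ to contain $I$ and at least one of the other $N$ inputs, and in general position this suffices. Its probability is thus at most

$$W^{-(m-1)}\big(1-(1-1/W)^N\big)=W^{-m}\kappa(W),$$

with equality in general position. Summing over $I$ proves the claim. The case $W=\infty$, due to Dereziński and Warmuth (2018), follows by continuity in $1/W$. ∎

### A.4 Proof of Theorem 4

Under $l_k$, with probability $1/W$ let $\rho_k=W$ and $Y_k\sim\mathcal N(\theta_*^\top\phi_k,\sigma^2)$. Otherwise let $\rho_k=Y_k=0$. This problem is in $\mathcal P(W,\sigma^2)$.

Under any design, the set $C$ of samples with positive ratios is distributed as $B\cup S$, and $(B,C)$ carries no information about $\theta_*$. For the prior $\theta_*\sim\mathcal N(0,tI)$, the Bayes risk is

$$\sigma^2\,\mathbb E\big[a^\top(\Sigma_C+\sigma^2t^{-1}I)^{-1}a\big],$$

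and this bounds every estimator's worst-case error from below. Under anchored sampling it tends to $\sigma^2a^\top R_Wa$ as $t\to\infty$.

If a design gives positive probability to a set $B_0$ with $|B_0|<m$, then $C=B_0$ with positive probability. The limit is then infinite for any nonzero $a$ in the kernel of $\Sigma_{B_0}$. ∎

### A.5 Proof of Theorem 5

We omit the index $k$ when only one sample is involved.

**Step 1: splitting the noise.** We write $\varepsilon=\eta+\zeta$, with both parts centered under $g$.

If $2d\ge N$, put $\eta=0$. Then $N\,\mathbb E_g[\zeta^2]\le2\beta$.

If $2d<N$, then $p\doteq g(\rho\le N)\ge\frac12$ by Markov's inequality. Put

$$\mu\doteq\mathbb E_g[\varepsilon\mid\rho\le N],\qquad\eta\doteq(\varepsilon-\mu)\mathbf 1\{\rho\le N\},\qquad e\doteq\mathbb E_g[\varepsilon^2;\rho>N].$$

Since $\mathbb E_g[\varepsilon;\rho>N]=-p\mu$, the Cauchy–Schwarz inequality gives $p^2\mu^2\le(1-p)e$, and so $p\mu^2\le e$. Now $\mathbb E_g[\zeta^2]=p\mu^2+e$ and $\mathbb E_g[\varepsilon^2]=\mathbb E_g[\eta^2]+\mathbb E_g[\zeta^2]$. It follows that $N\,\mathbb E_g[\zeta^2]\le2Ne\le2\beta$ in this case too, and that

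$$\mathbb E_g[\eta^2]+\mu^2\le\mathbb E_g[\varepsilon^2],\qquad\mathbb E_g[\rho\eta^2]\le2\,\mathbb E_g[r\varepsilon^2]+2d\mu^2.\tag{7}$$

Theorem 3 with $W=\infty$ gives

$$V(\rho,\zeta)\le2\beta\,a^\top\Sigma^{-1}a.\tag{8}$$

**Step 2: choosing the thresholds.** We apply Lemma 1 and define an auxiliary variable $\tau$ for each sample. If $2d\ge N$, take $Z=\tau=0$. Such samples have $\eta=0$ and contribute no terms below.

Otherwise let $t(s)\doteq g(\rho>s)$, so that $\int_0^Nt=d$. Give $Z$ the density $t(s)/s$ on $(2d,N)$, and put its remaining mass at $2d$. This is possible because

$$t(2d)+\int_{2d}^N\frac{t(s)}s\,ds\le\frac1{2d}\int_0^Nt(s)\,ds=\frac12.$$

With the outcome drawn from $g$, we obtain

$$\rho^+\ge2d,\qquad\Pr(\rho^+=2d)\ge\tfrac12,\qquad\mathbb E[Z]\le3d.\tag{9}$$

Because $\eta$ is centered and independent of $Z$,

$$K(s)\doteq\mathbb E_g[\eta;\rho^+>s]=\Pr(Z\le s)\,\mathbb E_g[\eta;\rho>s].$$

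Hence $K(s)^2\le t(s)\,\mathbb E_g[\eta^2;\rho>s]$. In particular, $K$ vanishes where $t$ does and for $s\ge N$. Define

$$\tau\doteq\frac{K(Z)}{t(Z)(1-t(Z))}\ \text{ if }Z>\max(\rho,2d),\qquad\tau\doteq0\ \text{ otherwise}.$$

On the event $Z>\max(\rho,2d)$, the variable $\rho^+=Z$ has density $t(s)(1-t(s))/s$. Thus, for any smooth $F$,

$$\mathbb E_g[\eta F(\rho^+)]=\mathbb E_g\Big[\eta\int_{2d}^{\rho^+}F'\Big]=\int_{2d}^NK(s)F'(s)\,ds=\mathbb E_g[\rho^+\tau F'(\rho^+)].$$

By (5), this is the integration-by-parts formula

$$\mathbb E[w\,\eta\,F(w)]=\mathbb E[w^2\tau\,F'(w)].\tag{10}$$

Since $t\le\frac12$ on $(2d,N)$, we also have

$$\mathbb E_g[\rho^+\tau^2]=\int_{2d}^N\frac{K^2}{t(1-t)}\le2\,\mathbb E_g[\rho\eta^2].$$

Combining this with $\rho^+\le\rho+Z$, (9) and (7) gives

$$\mathbb E_g\big[\rho^+(\eta^2+\tfrac12\tau^2)\big]\le2\,\mathbb E_g[\rho\eta^2]+3d\,\mathbb E_g[\eta^2]\le4\beta.\tag{11}$$

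**Step 3: the off-diagonal terms.** We integrate by parts twice, as Stein (1981) does for Gaussian variables. Fix $j\ne k$ and all the other weights. On $w_j,w_k>0$, the function $D$ is either identically zero, in which case there is nothing to prove, or everywhere positive.

Let $m_{jk}\doteq\phi_j^\top A^{-1}\phi_k$. We have $\partial_j(Du_j)=0$, $\partial_k(Dm_{jk})=0$ and $\partial_ju_k=-u_jm_{jk}$. Therefore

$$\partial_j(Du_ju_k)=-Dm_{jk}u_j^2,\qquad\partial_k\partial_j(Du_ju_k)=2Dm_{jk}^2u_ju_k.$$

Apply (10) in coordinates $j$ and $k$, and put $P_{jk}\doteq\sqrt{w_jw_k}\,m_{jk}$. The result is

$$\mathbb E[D\,c_j\eta_j\,c_k\eta_k]=2\,\mathbb E\big[D\,P_{jk}^2\,c_j\tau_j\,c_k\tau_k\big].$$

Both sides are absolutely integrable. The $c_i$ and $P_{jk}$ are bounded, $D\le\prod_i(1+w_i)$, the variables $\eta$ and $\tau$ are square-integrable under $g$, and the integrands vanish unless $w_i\in[2d_i,N]$ for $i=j,k$.

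The matrix $P$ is an orthogonal projection, so $\sum_{k\ne j}P_{jk}^2=P_{jj}(1-P_{jj})\le\frac14$. Hence, for any numbers $y_k$,

$$2\sum_{j\ne k}P_{jk}^2y_jy_k\le2\sum_jy_j^2\sum_{k\ne j}P_{jk}^2\le\frac12\sum_jy_j^2.$$

Taking $y_k=c_k\tau_k$ and adding the diagonal terms gives

$$V(w,\eta)\le\sum_k\mathbb E[D\,c_k^2f_k],\qquad f_k\doteq\eta_k^2+\tfrac12\tau_k^2.\tag{12}$$

**Step 4: the diagonal terms.** Fix the weights other than $w_k$, and let $\mathbb E_k$ average over sample $k$. We may assume that $2d_k<N$ and that $D>0$ for $w_k>0$, since otherwise the term vanishes. As a function of $w_k$, $D$ is nondecreasing and $\nu\doteq Du_k$ is constant. By (5), (9) and (11),

$$\mathbb E_k[Dc_k^2f_k]=\nu^2\,\mathbb E_g\Big[\frac{\rho_k^+f_k}{D(\rho_k^+)}\Big]\le\frac{4\beta\nu^2}{D(2d_k)}\le8\beta\nu^2\,\mathbb E_g\Big[\frac1{D(\rho_k^+)}\Big]=8\beta\,\mathbb E_k[Dw_ku_k^2].$$

Where $D>0$ we have $\sum_kw_ku_k^2=a^\top A^{-1}a$. So, everywhere,

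$$D\sum_kw_ku_k^2\le\frac{a^\top\operatorname{adj}(A(w))\,a}{\det\Sigma}.$$

The right side is multi-affine in independent weights of mean one, so its expectation is $a^\top\Sigma^{-1}a$. Lemma 1 and (12) now give $V(\rho,\eta)\le8\beta\,a^\top\Sigma^{-1}a$.

Finally, $\sqrt{V(\rho,\cdot)}$ satisfies the triangle inequality. Together with (8), this yields the constant $(\sqrt8+\sqrt2)^2=18$. ∎

### A.6 Proof of Theorem 6

Let the first $N$ feature vectors equal the first standard basis vector $a$, and let the remaining $m-1$ be the other standard basis vectors. Then $a^\top\Sigma^{-1}a=1/N$, and exactly one of the first $N$ inputs is an anchor.

Put $f(x)\doteq x/(x+N-1)$, with $f(0)=0$, and $F\doteq\mathbb E_g[f(\rho)]$. Given the ratios, let $Y_k\sim\mathcal N(tf(\rho_k),\sigma^2)$ for $k\le N$, and let the other outputs be $\mathcal N(0,\sigma^2)$. This problem is realizable, with $a^\top\theta_*=tF$. Under anchored sampling,

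$$\mathbb E\sum_{k\le N}f(\rho_k)^2=\mathbb E_l\big[(\rho+N-1)f(\rho)^2\big]=F.$$

The $\chi^2$ divergence of the data at $t$ from the data at $0$, with $B$ included, is therefore

$$\mathbb E\exp\Big(\frac{t^2}{\sigma^2}\sum_{k\le N}f(\rho_k)^2\Big)-1=\frac{t^2F}{\sigma^2}+O(t^4).$$

By the Cauchy–Schwarz inequality, this divergence times the variance of an unbiased estimator at $t=0$ is at least $t^2F^2$. Letting $t\to0$ shows that the variance is at least $\sigma^2F$. Since $f(x)\ge\min(x,N)/(2N)$, we have $F\ge d/(2N)$. ∎

### A.7 Proof of Theorem 7

We use backward induction on the stage. Condition on the data of the later stages, which fixes $\hat v$ there. The current stage is then a WIS-LS problem under anchored sampling, with ratios $\varrho$ and, by (2), target means $T\hat v$.

By Theorem 1, the conditional mean of its parameter vector is the least-squares fit to $T\hat v$ on the start states. This fit is affine in the later values of $\hat v$, whose mean is $v_\pi$ by induction. The unconditional mean is thus the fit to $Tv_\pi=v_\pi$, and this fit is exact. ∎

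### A.8 Proof of Theorem 8

Suppose that $\operatorname{Var}\hat v\le\Delta$ at all later stages, and let $e\doteq\hat v-v_\pi$ there. Given the later data, the regression at the current stage is realizable. So the conditional mean of $\hat v(s)$ is $T\hat v(s)$. This differs from $v_\pi(s)$ by a fixed nonnegative combination of values of $e$ with total weight at most one. Its variance is therefore at most $\Delta$.

Apply (6) with $a=\phi(s)$. The conditional variance of $\hat v(s)$ is at most $\sum_kx_k\sigma_k^2$, where the $x_k$ are deterministic, $\sum_kx_k\le\kappa(W)\ell$, and $\sigma_k^2$ is the conditional variance of $Y_k$ under a probe from the start state $s_k$. By (2),

$$\mathbb E[\sigma_k^2]\le\mathbb E\big[(U(\hat v)-v_\pi(s_k))^2\big]\le\sigma^2+\Delta.$$

For the last inequality, note that $U(\hat v)-U(v_\pi)$ is either zero or a value of $e$. The cross term vanishes because $e$ has mean zero and is independent of the probe.

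The law of total variance gives $\sigma^2+\operatorname{Var}\hat v(s)\le(1+\kappa(W)\ell)(\sigma^2+\Delta)$. Starting from $\Delta=0$ and applying this at most $L$ times proves the theorem. ∎
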